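# Conformal Validity on Arbitrary Streams: The Release Capacity of Selective Acting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model is retrained online, and a wrapper decides which outputs to release before a verifier grades them. Under exchangeability, the errors of a conformal predictor are dominated by independent Bernoulli($\alpha$) coins. On arbitrary streams, existing selective wrappers control only an average, with slack. We show that randomized abstention restores the coin guarantee on every stream, and we determine its cost. (i) An explicit rule makes each released output fail with probability at most $\alpha$, given everything up to the previous release, even against an adaptive adversary. (ii) If the stream's overall failure rate is $\beta<\alpha$, the largest release rate compatible with this guarantee is $2\big(\sqrt{\alpha(1-\beta)}-\sqrt{\beta(1-\alpha)}\big)^2$, up to a factor that tends to one as $\alpha-\beta\to0$. (iii) If only cumulative failure counts must be dominated by those of the coins, the optimal rate is exactly $1-\beta/\alpha$, and the expected release gap to any threshold that stays safe with a chosen margin is independent of the horizon. As a consequence, selective risk can be kept at or below $\alpha$ at all times, with no slack, with probability $1-\delta$ on every stream.

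## 1 The Application Environment

**A motivating scenario.** An organization runs a specialist language model and keeps fine-tuning it with reinforcement learning from verifiable rewards (RLVR). Its service agreement limits the share of released answers that fail verification, and treats a cluster of failures as a breach. Any update might damage the model. Khosravi and Huo [1] formulated this problem and proposed Conformal Selective Acting (CSA), which releases outputs below the largest statistically certified score threshold. Their guarantee requires that the largest safe threshold, the *frontier*, not fall within an epoch. We ask what can be promised when nothing is known about the updates.

**The deployment loop.** In round $t$ the stream produces a score $S_t$ and a failure bit $L_t\in\{0,1\}$. The wrapper sees $S_t$ and chooses $A_t\in\{0,1\}$, where $1$ means release. As in [1], it then sees $L_t$ whether or not it released.

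Let $\mathcal F_t$ contain everything through round $t$, and put $\mathcal G_t=\sigma(\mathcal F_{t-1},S_t,L_t)$. The wrapper's fresh random numbers in round $t$ are independent of $\mathcal G_t$. Nothing else is assumed. In particular, the stream may know the algorithm and react to past releases.

**The contract.** Write
$$N_T=\sum_{t\le T}A_t,\qquad R_T=\frac{\sum_{t\le T}A_tL_t}{N_T\vee1}.$$
The operator wants $R_T\le\alpha$ at all times, protection against clusters, and a wrapper that keeps releasing when the model is good.

**Contributions.**

1. A release rule, the *meter*, whose failures are dominated by independent coins on every stream, and which releases at a linear rate when the stream is good on average (Theorems 5.1 and 5.2).
2. A converse over all wrappers that identifies the optimal rate, including its leading constant (Theorem 5.3).
3. A *credit wrapper* with cumulative coin domination, the optimal worst-case release rate, and a horizon-independent gap (Theorem 5.4). It also yields the contract without slack (Corollary 5.5).

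## 2 Why Counting Releases Matters in This Setting

**Guarantees for a given round are impossible.** If a wrapper releases in round $t$ with positive probability, the stream can simply set $L_t=1$.

**Sure bounds force permanent refusal.** Suppose a wrapper almost surely releases infinitely often on every sequence with finitely many failures. Feed it successes until some round has positive probability of being its next release. Turn that round into a failure, and repeat. For any $k$, the first $k$ releases then all fail with positive probability. So a wrapper with a nontrivial sure bound on $R_T$ must sometimes refuse forever, even after the model becomes perfect.

**Indexing by releases avoids both obstacles.** We bound the probability that the $k$th released output fails. The round in which that output appears is random, and the wrapper can keep it unpredictable. The question is how many outputs it must withhold to do so.

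## 3 Related Work via a Hierarchy of Guarantees

### 3.1 Two forms of coin validity

Let $\tau_k$ be the round of the $k$th release, with $\tau_0=0$. Put $Y_k=L_{\tau_k}$, and put $Y_k=0$ if that release never occurs.

**Definition 3.1.** A wrapper is *per-output valid* at level $\alpha$ if, on every stream,
$$\mathbb P(Y_k=1\mid\mathcal F_{\tau_{k-1}})\le\alpha\quad\text{for all }k.$$
It is *cumulatively valid with allowance $K_0$* if, on every stream, it can be coupled with i.i.d. Bernoulli($\alpha$) variables $\xi_k$ so that
$$\sum_{k\le n}Y_k\le K_0+\sum_{k\le n}\xi_k\quad\text{for all }n.$$
Without qualification, cumulative validity means $K_0=0$.

Per-output validity gives a coupling with $Y_k\le\xi_k$ for all $k$ (Lemma A.2). This is the conservative validity of conformal prediction [2].

### 3.2 Prior wrappers within the hierarchy

| Method | Streams | Guarantee |
|---|---|---|
| Conformal prediction [2] | exchangeable | each error dominated by a coin |
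| ACI [3] | arbitrary | long-run average |
| OnlineSCI [4] | arbitrary | selective average with slack; may freeze |
| CSA [1] | stable frontier | anytime selective average with slack |
| **Meter** | arbitrary | each released failure dominated by a coin |
| **Credit wrapper** | arbitrary | all cumulative counts dominated by coins |

Humbert et al. [4] note that freezing is unavoidable for their adversarial bound. Their guarantees for individual outputs need stochastic assumptions. Lee et al. [5] control a selective average, with slack, under adversarial bandit feedback. Gui, Barber and Ma [6] and Liu [7] determine the cost of enforcing cumulative coverage on stationary data.

The closest ideas come from elsewhere. Choosing a single release time is a version of the Big Match. Blackwell and Ferguson [8] solved that game with a stopping probability that is inverse-square in a running count, and our rule has the same shape. Drucker [9] showed how to select one zero, with high probability, from any sufficiently sparse binary sequence; see also [10]. The possibility of one safe release is due to these works. To our knowledge, the optimal rate of repeated releases, its converse, and the cumulative results are new.

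Our threshold selector combines the Prod update [11], specialist experts [12] and weight sharing [13], in the spirit of prediction without loss [14]. The credit variable resembles alpha-wealth [15].

## 4 Method: The Meter and the Credit Wrapper

### 4.1 Preliminaries

Fix a grid $\mathcal Q$ of $m$ thresholds, and let $A_t(q)=\mathbf 1\{S_t\le q\}$. The symbol $\bot$ lies below every threshold and has $A_t(\bot)=0$. Let $N_T(q)$ and $R_T(q)$ be the release count and selective risk of the fixed threshold $q$. A predictable threshold $q_t$ is *$\beta$-safe* if
$$\mathbb E[A_t(q_t)(L_t-\beta)\mid\mathcal F_{t-1}]\le0.$$

A *proposer* chooses a probability $\pi_t$ from the past and $S_t$, and draws a proposal $G_t\sim\mathrm{Bernoulli}(\pi_t)$. Only proposed outputs can be released.

### 4.2 The release rule: a meter

The meter has parameters $0<\gamma<\alpha<1$. Put $v=\gamma(1-\gamma)$. Its state is one number $w>0$, set to $\alpha-\gamma$ initially and after every release.

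If $w\ge1-\gamma$, let $h=1$. Otherwise let $h$ be the positive root of
$$\gamma wh^2+\big(\tfrac v2+(1-2\gamma)w\big)h=w^2.\tag{1}$$

Without a proposal, the meter does nothing. With one, it releases with probability $h$. If it withholds the proposed output, it observes $L_t$ and moves to
$$w'=\frac{w+h(\gamma-L_t)}{1-h}.\tag{2}$$

An *episode* runs from a reset to the next release. The number $\gamma+w$ bounds the probability that the current episode ends in a failure. The cost of an episode is measured by
$$\Phi(w)=\frac v{2w}+\gamma,\qquad D=\Phi(\alpha-\gamma).$$

### 4.3 The deployment rule: a randomized largest threshold, with credit

Fix $0<\beta<\alpha<1$. Put $\lambda=(\alpha-\beta)/6$ and $\beta_j=\beta+j\lambda$, so that $\beta_6=\alpha$.

**The threshold proposer.** Keep weights $\omega_0$ and $(\omega_q)_{q\in\mathcal Q}$, all initially $1$. Scan the grid downward, stopping at $q$ with probability $\omega_q/(\omega_0+\omega_q)$. Call the result $Q_t$, with $Q_t=\bot$ if the scan never stops. Propose $G_t=A_t(Q_t)$.

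The probability that $Q_t<q$ and the proposal probability are, respectively,
$$B_t(q)=\prod_{q'\ge q}\frac{\omega_0}{\omega_0+\omega_{q'}},\qquad \pi_t=\sum_q\frac{\omega_q}{\omega_0}B_t(q)A_t(q).\tag{3}$$
After seeing $L_t$, update
$$\omega_0\leftarrow\omega_0\big(1-\lambda\pi_t(\beta_2-L_t)\big),\qquad
\omega_q\leftarrow\omega_q\big(1+\lambda B_t(q)A_t(q)(\beta_2-L_t)\big)+(t+1)^{-2}.$$

**The credit wrapper.** Keep an integer credit $K$, initially $K_0\ge0$, and two copies of the proposer. Each copy is updated only in rounds where it is used.

- If $K\ge1$, the round is *free*. Release whatever the first copy proposes. On a release, draw $\zeta\sim\mathrm{Bernoulli}(\alpha)$.
- If $K=0$, the round is *metered*. Pass the second copy's proposal to a meter with $(\beta_4,\beta_5)$ in place of $(\gamma,\alpha)$. On a release, let $\zeta$ be the maximum of $L_t$ and a fresh Bernoulli($\lambda$) variable.

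After each release, set $K\leftarrow K+\zeta-L_t$. Time per round and memory are $O(m)$.

## 5 Theorems and Their Implications

All proofs are in Appendix A.

### 5.1 Safety: coin validity on every stream

**Motivation.** A bound on the running average allows long bursts of failures. We want one guarantee that covers averages, windows and runs together.

**Theorem 5.1 (Per-output validity).** With any proposer, the meter is per-output valid at level $\alpha$. On every stream there is therefore a coupling with i.i.d. Bernoulli($\alpha$) variables such that $Y_k\le\xi_k$ for all $k$.

**Implications.** Consider any breach condition that still holds when successes are changed to failures. Its probability is at most its probability for independent coins. For example, any specified $n$ consecutive releases all fail with probability at most $\alpha^n$.

The finite law of the iterated logarithm [16], applied to the coins, gives the anytime risk bound of [1]. No frontier stability, monotone risk or drift term is needed.

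### 5.2 Power: the optimal release rate

**Motivation.** Permanent abstention is valid, so the substance lies in how much a valid wrapper can release.

**Theorem 5.2 (Releases of the meter).** On every stream,
$$\mathbb EN_T\ge\frac1D\,\mathbb E\sum_{t\le T}\pi_t(\gamma-L_t)-1.$$
Almost surely, $N_T\ge D^{-1}\sum_{t\le T}\pi_t(\gamma-L_t)-o(T)$. With exponential weights over $\mathcal Q$ as the proposer,
$$\mathbb EN_T\ge\frac{\mathbb E\max_qN_T(q)\big(\gamma-R_T(q)\big)-2\sqrt{T\ln m}}D-1.$$

Define the *release capacity*
$$\mathsf C_T^{\rm out}(\alpha,\beta)=\sup_{\text{wrappers}}\ \inf_{\text{streams}}\ \frac{\mathbb EN_T}T.$$
The supremum is over wrappers that are per-output valid at level $\alpha$; they may know $\beta$ and $T$. The infimum is over streams with $\mathbb E\sum_{t\le T}L_t\le\beta T$. Define $\mathsf C_T^{\rm cum}$ in the same way for cumulative validity.

**Theorem 5.3 (Capacity).** For $0<\beta<\alpha<1$, put
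$$H=\Big(\sqrt{\alpha(1-\beta)}-\sqrt{\beta(1-\alpha)}\Big)^2,\qquad\rho=\frac{\alpha-\beta}{1-\beta}.$$
Then, as $T\to\infty$,
$$\frac{2H}{1+2\rho}-\frac1T\ \le\ \mathsf C_T^{\rm out}(\alpha,\beta)\ \le\ 2H+o(1).$$
The meter achieves the lower bound with $\pi_t\equiv1$, when the odds of $\gamma$ are the geometric mean of the odds of $\alpha$ and $\beta$.

**Implications.** Since $\rho\le\alpha$, the two limiting bounds are within ten percent of each other for every $\beta$ when $\alpha=0.05$.

As $\beta\uparrow\alpha$, both are asymptotic to $\mathrm{KL}(\beta\|\alpha)$. This is the rate at which an optimal sequential test gathers evidence that the failure rate is below $\alpha$. With a stable frontier, certification costs about $\ln(1/\delta)$ nats of evidence, paid once. On arbitrary streams, the small-margin cost of per-output validity is **one nat per released output**. The converse is an information-theoretic limit for adaptive streams, a kind of result listed as open in [1].

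The result also applies to prediction sets. Let $L_t$ be the miscoverage indicator of ACI at level $\beta$, whose average tends to $\beta$ on every sequence [3]. The meter then publishes an asymptotic fraction at least $2H/(1+2\rho)$ of the sets. Their errors are dominated by independent coins, whatever the data.

### 5.3 Utility: cumulative validity at a horizon-independent cost

**Motivation.** Many contracts concern only the running failure count. For these, we show that the meter is needed only a bounded number of times in expectation.

For a comparator $(q_t)$, count the missed releases by
$$\mathrm{Gap}_T=\sum_{t\le T}A_t(q_t)(1-A_t).$$
This is at least the difference in release counts used in [1]. Put
$$\ell=\ln(3m),\qquad\phi=\min\{1,e^{3(\ell-\lambda K_0)}\},\qquad M=\frac{\phi\,\ell}{(1-\alpha)\lambda^4}.$$

**Theorem 5.4 (Credit wrapper).** The following hold on every stream.

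1. The wrapper is cumulatively valid at level $\alpha$ with allowance $K_0$.
2. Let $(q_t)$ be predictable and $\beta$-safe in every round. Let $s_1,s_2,\dots$ be the first rounds of the maximal runs on which $q_t$ is constant and different from $\bot$. Then
$$\mathbb E\,\mathrm{Gap}_T\le M+\frac2{\lambda^2}\,\mathbb E\sum_{j:\,s_j\le T}(\ell+2\ln s_j).$$
3. Whether or not any threshold is safe,
$$\mathbb EN_T\ge\mathbb E\max_qN_T(q)\Big(1-\frac{R_T(q)}\beta\Big)-M-\frac{2\ell}{\lambda^2}.$$

Moreover, $\mathsf C_T^{\rm cum}(\alpha,\beta)\to1-\beta/\alpha$.

**Implications.** Against a fixed $\beta$-safe threshold, the expected gap is at most $M+2\ell/\lambda^2$ for all $T$. The other thresholds may behave arbitrarily. Each rise or fall of the comparator adds a logarithmic term, and its time need not be known.

Let $\eta=\alpha-\beta$ and $\alpha\le1/2$. The fixed-threshold gap is $O(\ell/\eta^4)$ with no allowance. It is $O(\ell/\eta^2)$ with $K_0=\lceil(\ell+\ln(1/\lambda))/\lambda\rceil$.

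The two capacities can differ greatly. At $\alpha=0.2$ and $\beta=0.1$, cumulative validity permits releasing 50% of a worst-case stream. Per-output validity permits between 3.2% and 4%.

**Corollary 5.5 (The contract without slack).** For $\delta\in(0,1)$ and $0<\varepsilon<\alpha/2$, there is a wrapper such that, on every stream,
$$\mathbb P(R_T\le\alpha\text{ for all }T)\ge1-\delta.$$
Suppose also that some $q_0\in\mathcal Q$ is $(\delta\alpha/8)$-safe in every round, with $\mathbb P(S_t\le q_0\mid\mathcal F_{t-1})\ge p>0$. Then $\sup_T\mathbb E\,\mathrm{Gap}_T<\infty$ against every fixed threshold that is $(\alpha-2\varepsilon)$-safe in every round.

Some supply of very reliable outputs is necessary for the second conclusion, because a failed first release already breaches the contract.

## 6 Conclusion and Discussion

**Summary.** A wrapper that may abstain and observes all verifier results can achieve conformal validity without exchangeability or stability. Its capacity is approximately $2H$ when every output must be protected. It is exactly $1-\beta/\alpha$ when only cumulative counts matter.

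**Scope and limitations.** Validity averages over the wrapper's randomness and is indexed by releases. It says nothing about a specified round or prompt. A release that never occurs counts as a non-failure; by Theorem 5.2, all releases occur almost surely when $\sum_{t\le T}\pi_t(\gamma-L_t)$ grows linearly.

The design levels $\gamma$ and $\beta$ are chosen in advance. The gap bounds hold in expectation, and we do not claim that their dependence on $\eta$ is optimal. The factor $1+2\rho$ in Theorem 5.3 remains open. We report no experiments.

## References

[1] H. Khosravi and X. Huo. Conformal selective acting: Anytime-valid risk control for RLVR-trained LLMs. arXiv:2605.20270, 2026.

[2] V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

[3] I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. NeurIPS, 2021.

[4] P. Humbert, U. Gazin, R. Heller and E. Roquain. Online selective conformal inference: Adaptive scores, convergence rates and optimality. arXiv:2508.10336, 2025.

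[5] Lee et al. Online conformal abstention under adversarial bandit feedback. arXiv:2506.14067, 2025.

[6] Y. Gui, R. F. Barber and C. Ma. The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542, 2026.

[7] M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

[8] D. Blackwell and T. S. Ferguson. The Big Match. *Annals of Mathematical Statistics*, 1968.

[9] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

[10] M. Qiao and G. Valiant. A theory of selective prediction. COLT, 2019.

[11] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[12] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

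[13] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[14] M. Kapralov and R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.

[15] D. Foster and R. Stine. α-investing: A procedure for sequential control of expected false discoveries. *JRSS B*, 2008.

[16] S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.

[17] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

## Appendix A Deferred proofs

### A.1 Per-output validity (Theorem 5.1)

**Lemma A.1.** The meter is well defined. Conditionally on the past at the start of an episode:

(a) the episode ends in a failed release with probability at most $\alpha$;

(b) for every $T$, the sum of $\pi_t(\gamma-L_t)$ over its rounds $t\le T$ has expectation at most $D$.

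*Proof.* Put $u=\gamma-L_t$ and $y=w/(1-\gamma)$. The left side of (1) minus the right side is negative at $h=0$. At $h=y$ it equals $\gamma w(y^2-y+\frac12)>0$. So the positive root satisfies $h<y$. When $y<1$, this gives $h<1$ and $w+hu\ge w-h(1-\gamma)>0$, so $w'>0$.

(a) Consider a round with a proposal. If $h<1$, then (2) gives, for either value of $L_t$,
$$hL_t+(1-h)(\gamma+w')=\gamma+w.$$
If $h=1$, then $L_t\le1\le\gamma+w$.

Define a process equal to $\gamma+w$ until the release, and to the released failure bit afterward. The release coin is independent of $\mathcal G_t$, so this is a nonnegative supermartingale. It starts at $\alpha$, and Fatou's lemma proves (a).

(b) Both values of $u$ satisfy $u^2=v-(1-2\gamma)u$. For $h<1$, expanding with this identity gives
$$w(w+hu)\big[u+(1-h)\Phi(w')-\Phi(w)\big]
=u\Big[w^2-\big(\tfrac v2+(1-2\gamma)w\big)h-\gamma wh^2\Big]+wh\big(\tfrac v2h-\gamma w\big).$$
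The first term on the right vanishes by (1). The second is negative, because $vh<vy=\gamma w$. Hence
$$u+(1-h)\Phi(w')\le\Phi(w).\tag{4}$$
For $h=1$ we have $u\le\gamma\le\Phi(w)$ instead.

Therefore the episode's running sum of $G_t(\gamma-L_t)$, plus $\Phi(w)$ while the episode lasts, is a supermartingale starting at $D$. Drop the nonnegative term $\Phi$ and use $\mathbb E[G_t\mid\mathcal G_t]=\pi_t$. ∎

**Lemma A.2.** Let $(\zeta_k)$ be binary and adapted to $(\mathcal H_k)$, with $p_k:=\mathbb P(\zeta_k=1\mid\mathcal H_{k-1})\le\alpha$. Then there are i.i.d. Bernoulli($\alpha$) variables $\xi_k\ge\zeta_k$ on an extension of the probability space.

*Proof.* Take independent uniform variables $U_k$ and set
$$\xi_k=\max\Big\{\zeta_k,\ \mathbf 1\Big\{U_k\le\frac{\alpha-p_k}{1-p_k}\Big\}\Big\}.$$
Given $\mathcal H_{k-1}$ and $U_1,\dots,U_{k-1}$, this equals $1$ with probability exactly $\alpha$. ∎

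Theorem 5.1 follows from Lemma A.1(a) and Lemma A.2, with $\mathcal H_k=\mathcal F_{\tau_k}$.

### A.2 Releases of the meter (Theorem 5.2)

Let $w_t$ be the state after round $t$, including any reset. By (4),
$$Z_T=\sum_{t\le T}G_t(\gamma-L_t)+\Phi(w_T)-DN_T$$
is a supermartingale with $Z_0=D$. Since $\Phi\ge0$, the first claim follows.

Given $\mathcal G_t$ and $G_t$, the increment of $Z$ is deterministic unless $G_t=1$ and $h<1$. In that case, by (4), its variance is
$$h(1-h)\Phi(w')^2\le\frac h{1-h}\big(\Phi(w)+1\big)^2.$$
The root of (1) is continuous and less than $1$ on $0<w\le1-\gamma$, and it is $O(w^2)$ as $w\to0$. So these variances are uniformly bounded. The martingale strong law gives $\limsup Z_T/T\le0$ almost surely. It also gives $\sum_{t\le T}(G_t-\pi_t)(\gamma-L_t)=o(T)$. This proves the second claim.

For payoffs in an interval of length one, exponential weights with learning rate $\sqrt{8\ln m/t}$ has regret at most $\sqrt{2T\ln m}+\sqrt{(\ln m)/8}\le2\sqrt{T\ln m}$ on every sequence [17, Theorem 2.3]. Apply it to the payoffs $A_t(q)(\gamma-L_t)$, with $\pi_t$ the weighted average of the $A_t(q)$. The first claim then gives the third. ∎

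### A.3 Capacity (Theorem 5.3)

**Lower bound.** With $o=\gamma/(1-\gamma)$,
$$\frac{(\gamma-\beta)(\alpha-\gamma)}{\gamma(1-\gamma)}
=\alpha(1-\beta)+\beta(1-\alpha)-o(1-\alpha)(1-\beta)-\frac{\alpha\beta}o\le H.\tag{5}$$
The inequality is the arithmetic–geometric mean inequality. Equality holds at the stated $\gamma$, which lies in $(\beta,\alpha)$. For that choice, Theorem 5.2 gives $\mathbb EN_T\ge T(\gamma-\beta)/D-1$, and
$$\frac{\gamma-\beta}D=\frac{2H}{1+2(\alpha-\gamma)/(1-\gamma)}\ge\frac{2H}{1+2\rho}.$$

**Upper bound.** We first treat one episode of an arbitrary wrapper. A *plan* is a family of numbers $p_j=p_j(x_1,\dots,x_{j-1})\ge0$ such that, along every binary sequence $x$,
$$\sum_jp_j\le1,\qquad\sum_jp_jx_j\le\alpha.$$
Here $p_j$ represents the probability that the next release comes at step $j$. Put $r_j=1-\sum_{i\le j}p_i$. For $\gamma\in(0,\alpha]$, the *surplus* of a finite string $x_1,\dots,x_n$ is $\sum_{j\le n}r_{j-1}(\gamma-x_j)$.

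**Lemma A.3.** If every finite string has surplus at most $d$ under some plan, then $(\alpha-\gamma)d\ge v/2$.

*Proof.* Draw the $x_j$ i.i.d. Bernoulli($\gamma$), and put $u_j=\gamma-x_j$. Consider the martingales
$$d_n=d-\sum_{j\le n}r_{j-1}u_j,\qquad
e_n=\alpha-\gamma+\sum_{j\le n}p_ju_j=\alpha-\sum_{j\le n}p_jx_j-\gamma r_n.$$
The first is nonnegative, so it converges almost surely. Since $|u_j|\ge\min(\gamma,1-\gamma)$, this forces $r_n\to0$. The second is then a bounded martingale with a nonnegative limit, so $e_n\ge0$.

Orthogonality of martingale increments and the inequality $2p_jr_{j-1}\ge r_{j-1}^2-r_j^2$ give
$$0\le\mathbb E[d_ne_n]=(\alpha-\gamma)d-v\,\mathbb E\sum_{j\le n}p_jr_{j-1}
\le(\alpha-\gamma)d-\frac v2\big(1-\mathbb Er_n^2\big).$$
Let $n\to\infty$. ∎

**Lemma A.4.** Let $\gamma\in(0,\alpha]$ and $\kappa>2(\alpha-\gamma)/v$. There are $\epsilon>0$ and $C<\infty$ such that every per-output valid wrapper has a stream on which, for all $T$,
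$$\mathbb E\Big[\kappa\sum_{t\le T}(\gamma-L_t)-N_T\Big]\ge\epsilon T-C.$$

*Proof.* Choose $d$ with $\kappa d>1$ and $(\alpha-\gamma)d<v/2$. By Lemma A.3, every plan has a string with surplus above $d$. For a fixed string, this is an open condition on the plan. Plans form a compact set in the product topology, so the string lengths can be bounded by one integer $n$. Appending zeros cannot reduce the surplus, so we may take every string to have length $n$.

Use constant scores. Consider a history of failure bits and decisions that has positive probability and is either empty or ends in a release. Given this history, let $p_j(x_1,\dots,x_{j-1})$ be the probability that the next release comes $j$ rounds later, when the subsequent bits are $x$. It does not depend on $x_j$, which is hidden at the decision. Apply validity to the deterministic stream that plays the recorded bits and then $x$. This shows that $p$ is a plan.

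At the start of each episode, our stream plays a length-$n$ string with surplus above $d$ for the current plan, followed by zeros. It starts afresh after each release.

Consider an episode that begins with at least $n$ rounds remaining, and let $\nu$ be its length truncated at $T$. It contains at most one release. Its conditional expected contribution is therefore at least
$$\kappa d-1+\kappa\gamma\,\mathbb E(\nu-n)_+\ge\epsilon\,\mathbb E\nu,
\qquad\epsilon=\min\{(\kappa d-1)/n,\ \kappa\gamma\}.$$
These episodes cover all but at most $n$ rounds. Each remaining round contributes at least $-(\kappa+1)$. Take $C=(\epsilon+\kappa+1)n$. ∎

Suppose the upper bound fails. Then there are horizons $T\to\infty$ and valid wrappers for which
$$f_T(b)=\inf\Big\{\mathbb EN_T/T:\ \mathbb E\textstyle\sum_{t\le T}L_t\le bT\Big\}$$
satisfies $f_T(\beta)\to c>2H$.

The function $f_T:[0,1]\to[0,1]$ is nonincreasing. It is convex, because streams can be mixed by an initial coin flip. It therefore has a subgradient $-\kappa_T$ at $\beta$, with $0\le\kappa_T\le1/\beta$. Pass to a subsequence on which $\kappa_T\to\kappa$. Uniformly over streams,
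$$\mathbb EN_T\ge cT+\kappa\,\mathbb E\sum_{t\le T}(\beta-L_t)-o(T).$$

When every round fails, validity gives $\mathbb EN_T\le\sum_{k\ge1}\alpha^k$. Hence $\kappa>0$. With $\gamma=\min\{\alpha,\beta+c/\kappa\}$ we obtain
$$\mathbb EN_T\ge\kappa\,\mathbb E\sum_{t\le T}(\gamma-L_t)-o(T).$$
Lemma A.4 now forces $\kappa\le2(\alpha-\gamma)/v$. Thus $\gamma<\alpha$, and (5) gives $c=\kappa(\gamma-\beta)\le2H$. This is a contradiction. ∎

### A.4 The credit wrapper (Theorem 5.4)

**Validity.** The credit stays nonnegative: a free release lowers it by at most one, and a metered release cannot lower it. Let $\zeta_k$ be the bit attached to the $k$th release, or $0$ if there is none. Then $\sum_{k\le n}Y_k\le K_0+\sum_{k\le n}\zeta_k$.

The mode changes only at releases. In free mode, $\mathbb P(\zeta_k=1\mid\mathcal F_{\tau_{k-1}})\le\alpha$ by construction. In metered mode, Lemma A.1(a) bounds this probability by $\beta_5+\lambda=\alpha$. Lemma A.2 proves part 1.

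**Two pathwise inequalities.** Fix one copy of the proposer. By (3), the multiplicative updates preserve its total weight. Including the additive terms, the total is at most $m+1+m(\pi^2/6-1)\le e^\ell$. Also, $\omega_q\ge s^{-2}$ at the start of round $s$.

Apply $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to each update. Bound the squared terms by $\lambda^2\pi_t$ and $\lambda^2B_t(q)A_t(q)$. Summing over that copy's rounds gives, for all $q$ and $s\le T$,
$$\sum_{t\le T}\pi_t(L_t-\beta_3)\le\frac\ell\lambda,\tag{6}$$
$$\sum_{s\le t\le T}B_t(q)A_t(q)(\beta_1-L_t)\le\frac{\ell+2\ln s}\lambda.\tag{7}$$

**The credit is rarely exhausted.** Let $X_t$ be the sum of $L-\zeta$ over free releases through round $t$. Put $\mu=3\lambda$, so that $\alpha-\mu=\beta_3$. In a free round, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb E[e^{\mu(X_t-X_{t-1})}\mid\mathcal G_t]\le1+\pi_t\big(\mu(L_t-\alpha)+\mu^2\big)\le e^{\mu\pi_t(L_t-\beta_3)}.$$
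So $\exp\big(\mu X_t-\mu\sum_{s\le t\text{ free}}\pi_s(L_s-\beta_3)\big)$ is a supermartingale. Ville's inequality and (6) yield
$$\mathbb P\big(\sup_tX_t\ge y\big)\le e^{3(\ell-\lambda y)}.$$

Let $I$ be the total number of metered releases that raise the credit. The first metered round requires $X=K_0$, and the $i$th raise requires $X=K_0+i-1$. So the meter is ever used with probability at most $\phi$. Since $\lambda\le1/6$ and $\ell\ge1$,
$$\mathbb EI\le\sum_{y\ge K_0}\min\{1,e^{3(\ell-\lambda y)}\}
\le\phi\Big(\frac\ell\lambda+2+\frac1{3\lambda}\Big)\le\frac{2\phi\ell}\lambda.$$

**Few proposals reach the meter.** Let $J$ count the metered episodes begun by round $T$. They fall into three classes.

- The expected number ending in a failure is at most $\alpha\,\mathbb EJ$, by Lemma A.1(a).
- Each one ending in a success raises the credit with probability $\lambda$. Their expected number is thus at most $\mathbb EI/\lambda$.
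- At most one never ends, and this has probability at most $\phi$.

Hence $(1-\alpha)\mathbb EJ\le\phi(2\ell/\lambda^2+1)$.

This meter has $D\le1/(8\lambda)+1\le1/(3\lambda)$. Let $\Pi$ be the sum of $\pi_t$ over metered rounds $t\le T$. Sum Lemma A.1(b), with $\gamma=\beta_4$, over the episodes. Add (6) for the second copy, whose left side is zero if the meter is never used. This gives $\lambda\,\mathbb E\Pi\le D\,\mathbb EJ+\phi\ell/\lambda$. Proposals are withheld only in metered rounds, so
$$\mathbb E\sum_{t\le T}(G_t-A_t)\le\mathbb E\Pi\le M\Big(\frac23+\frac{4\lambda^2}3\Big)\le M.\tag{8}$$

**Part 2.** Below, $Q_t$, $B_t$ and $\pi_t$ refer to the copy used in round $t$. Since the gates are nested,
$$A_t(q_t)(1-A_t)\le A_t(q_t)\mathbf 1\{Q_t<q_t\}+(G_t-A_t).$$
The first term on the right has expectation $\mathbb E[B_t(q_t)A_t(q_t)]$. The factor $B_t(q_t)$ is predictable, so $\beta$-safety gives
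$$\lambda\,\mathbb E[B_t(q_t)A_t(q_t)]\le\mathbb E[B_t(q_t)A_t(q_t)(\beta_1-L_t)].$$
Sum over $t$, apply (7) to both copies on each run, and add (8).

**Part 3.** Nestedness also gives $(1-B_t(q))A_t(q)\le\pi_t$. By (7) with $s=1$, for both copies,
$$\max_q\sum_{t\le T}A_t(q)(\beta_1-L_t)\le\frac{2\ell}\lambda+\beta_1\sum_{t\le T}\pi_t.$$
Divide by $\beta_1\ge\max(\beta,\lambda)$ and take expectations. By (8), $\mathbb E\sum_{t\le T}\pi_t\le\mathbb EN_T+M$, which proves the claim.

**Cumulative capacity.** Apply part 3 with $K_0=0$, the single threshold $q=\infty$, and a design level $\beta'<\alpha$. This gives $\liminf\mathsf C_T^{\rm cum}\ge1-\beta/\beta'$. Let $\beta'\uparrow\alpha$.

For the converse, fix $\alpha'\in(\alpha,1)$ and use constant scores. Let the first $\lfloor\beta T/\alpha'\rfloor$ bits be i.i.d. Bernoulli($\alpha'$), and let the rest be zero. The bits released in the first phase are an initial segment of an i.i.d. Bernoulli($\alpha'$) sequence.

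If that phase has at least $n$ releases, cumulative validity makes a Binomial($n,\alpha'$) variable at most a Binomial($n,\alpha$) variable. Under any coupling, Hoeffding's inequality bounds the probability of this by $2e^{-n(\alpha'-\alpha)^2/2}$. Summing over $n$ gives $\mathbb EN_T\le T(1-\beta/\alpha')+O(1)$. Let $\alpha'\downarrow\alpha$. ∎

### A.5 The contract without slack (Corollary 5.5)

Put $n_1=\lceil\ln(2/\delta)/(4\varepsilon\alpha)\rceil$. Run the credit wrapper at level $\delta\alpha/4$, with design level $\delta\alpha/8$, until it has made $n_1$ releases. Then start a fresh one at level $\alpha-\varepsilon$, with design level $\alpha-2\varepsilon$. Both have $K_0=0$.

**Safety.** The running means of the first stage's coins form a reverse martingale. By Doob's inequality, they all stay at or below $\alpha/2$, except with probability $\delta/2$. On this event the contract holds throughout the first stage, which ends with at most $\alpha n_1/2$ failures.

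The second stage's coins satisfy $\mathbb Ee^{8\varepsilon(\xi-\alpha)}\le1$, by Hoeffding's lemma. Ville's inequality gives
$$\mathbb P\Big(\sup_n\sum_{k\le n}(\xi_k-\alpha)\ge\frac{\alpha n_1}2\Big)\le e^{-4\varepsilon\alpha n_1}\le\frac\delta2.$$
A union bound proves the first claim.

**Utility.** Let $\sigma$ be the length of the first stage. Apply Theorem 5.4(2) to the first wrapper, with the comparator that equals $q_0$ through round $\sigma$ and $\bot$ afterward. It gives
$$p\,\mathbb E[\sigma\wedge T]\le\mathbb E\sum_{t\le\sigma\wedge T}A_t(q_0)\le n_1+O(1),$$
uniformly in $T$. So $\mathbb E\sigma<\infty$. The first stage contributes at most $\sigma$ to the gap. Theorem 5.4(2), applied conditionally on $\mathcal F_\sigma$, bounds the expected contribution of the second stage by a constant. ∎
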